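# Worst-Case High SNR Error Floors in Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** When its tuning parameter does not depend on the signal to noise ratio (SNR), $l_0$-penalized least squares has a probability of support recovery error that settles at a positive floor. This paper asks how high that floor can be and which design matrices are the worst. For complex data the answer is exact: for every increasing penalty and almost every sparse signal, no identifiable design has a higher floor than an orthonormal design with the same number of columns. The proof counts homogeneous polynomials. For real data the general comparison is false, but we recover it asymptotically for linear penalties slightly above $2\log p$, where $p$ is the number of columns. We also show that the worst floor of the risk inflation criterion, whose penalty is exactly $2\log p$, equals $(\log p)^{-1/2+o(1)}$. The $\log\log p$ correction required by earlier design-free guarantees is therefore not needed to prevent overfitting. Random matrices with far fewer rows than columns show that the bounds remain tight in compressive sensing.

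## I. Introduction

Consider the regression model $\mathbf y=\mathbf X\beta+\mathbf w$, where $\mathbf X$ is a known $n\times p$ matrix and $\beta$ has support $\mathcal I$ of size $k^*$. In the *real model*, $\mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$. In the *complex model*, $\mathbf X$ and $\beta$ may be complex, and the real and imaginary parts of $\mathbf w$ are independent $\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$ vectors. The variance $\sigma^2$ is known, and $n<p$ is allowed.

We study the subset selection procedure
$$\hat{\mathcal I}=\underset{|\mathcal J|\le K}{\arg\min}\ L(\mathcal J),\qquad L(\mathcal J)=\|(\mathbf I_n-\mathbf P_{\mathcal J})\mathbf y\|^2+\sigma^2h(|\mathcal J|). \tag{1}$$
Here $k^*<K\le p$, and the penalty $h$ is nonnegative, strictly increasing and independent of $\sigma$. The choice $h(j)=\Gamma_0j$ is called *$l_0$-penalty*. It includes AIC, BIC and the risk inflation criterion (RIC) [3], which has $\Gamma_0=2\log p$. Performance is measured by $PE=\mathbb P(\hat{\mathcal I}\ne\mathcal I)$.

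Kallummil and Kalyani [1] proved that, in the real model, $l_0$-penalty satisfies $PE\ge 2Q(\sqrt{\Gamma_0})$ at every SNR. Their simulations show $PE$ levelling off as $\sigma^2\to0$. The bound comes from a single spurious column, so it does not tell us how high the floor is.

The height depends on the design in a complicated way. Correlation makes single columns redundant, which lowers the floor. It also lets a group of columns explain much more noise than its members do separately, which raises the floor. We ask whether the second effect can outweigh the first.

### A. Notations used in this paper

We write $[p]=\{1,\dots,p\}$, and $\|\cdot\|$ is the Euclidean norm. The columns indexed by $\mathcal J$ form $\mathbf X_{\mathcal J}$, and $\mathbf P_{\mathcal J}$ is the orthogonal projection onto their span $col(\mathbf X_{\mathcal J})$. The size of the smallest dependent set of columns is $spark(\mathbf X)$, taken as $\infty$ if there is none. The upper tail of $\mathcal N(0,1)$ is $Q$.

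A vector distributed as $\mathbf g=\mathbf w/\sigma$ is called *standard*. Thus each entry of a standard complex vector has squared modulus $\chi^2_2$.

The number of spurious columns is $m=p-k^*$. Throughout, $Z_1,\dots,Z_m$ are independent $\chi^2_2$ variables, and $T_j$ is the sum of the $j$ largest of them.

### B. Prior literature on error floors and overfitting

Ding and Kay [2] studied high SNR inconsistency in model order selection, and [1] treats underdetermined subset selection. Upper bounds on overfitting come mainly from large sample theory. The leading term $2\log p$ of the required penalty is well understood [3], [6].

Zhang and Shen [4] modified RIC to $\Gamma_0=2\log p+2\log\log p$. The best design-free guarantee against overfitting that we know is contained in the consistency theorem of Kim, Kwon and Choi [5]. It requires
$$\Gamma_0-2\log p-\log\log p\to\infty. \tag{2}$$
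This is essentially what a union bound over supersets of $\mathcal I$ delivers. A union bound cannot handle RIC, because for fixed $k^*$ the sets with three spurious columns alone contribute $(1+o(1))\sqrt{\log p/(3\pi)}$.

For spurious columns taken one at a time, Šidák's inequality [7] shows that orthogonal designs are the worst. Groups can reverse this conclusion: for the largest $t$-statistic over all submodels, orthogonal designs are the *best* among designs of a given rank [8, Proposition 5.4]. Fan, Shao and Zhou [9] study the best fit to noise by a fixed number of columns of a random design. They obtain an explicit limit for identity covariance and a bootstrap approximation under restricted eigenvalue conditions.

Our tools have the following origins. Shiffman and Zelditch [10] showed, in orthonormal coordinates, that polynomials with restricted exponents concentrate on an allowed region. Bounding the dimension of a space of polynomials by the volume of such a region is a standard Bergman kernel argument [11]. Our use of the maximum principle resembles the proofs of the complex plank theorem by Ball [12] and Ortega-Moreno [13]. Lemma 3 was suggested by Chatterjee's principle that sharply concentrated Gaussian maxima have unstable maximizers [14].

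### C. Contributions of this paper

The results below hold for every matrix with $spark(\mathbf X)>2k^*$ and almost every $k^*$-sparse signal. No coherence or eigenvalue condition is imposed.

1. In the complex model, orthonormal designs have the highest floor, for every penalty $h$ and every problem size. For $l_0$-penalty the worst floor is exactly $1-(1-e^{-\Gamma_0/2})^m$.
2. The same expression bounds the floor in the real model.
3. In the real model, the worst floor is asymptotically equal to the orthonormal floor once $\Gamma_0\ge2\log m+7\log\log\log m$.
4. For real RIC with $k^*\le p/2$, the worst floor is $(\log p)^{-1/2+o(1)}$. The worst floor tends to zero even for penalties slightly *below* $2\log p$.

The real case is not settled completely. We do not prove that orthonormal designs are exactly the worst for real $l_0$-penalty. We locate the smallest penalty with vanishing worst floor only between $2\log m-\log\log m$ and $2\log m-2\log\log\log m+11$.

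### D. Organization of paper

Section II contains preliminaries and a formula for the floor. Sections III and IV treat the complex and real models. Section V examines tightness and the hypotheses.

## II. Mathematical preliminaries

### A. Qualifiers for the matrix signal pair

**Definition 1:** The pair $(\mathbf X,\beta)$ is *regular* if $spark(\mathbf X)>2k^*$ and, for every $|\mathcal J|\le K$,
$$\mathbf X\beta\in col(\mathbf X_{\mathcal J})\ \Longrightarrow\ col(\mathbf X_{\mathcal I})\subseteq col(\mathbf X_{\mathcal J}).$$

For each $\mathcal J$, the vectors $\beta_{\mathcal I}$ that violate this implication lie in a proper subspace. Hence, under the spark condition, almost every signal on each support gives a regular pair. If $spark(\mathbf X)>K+k^*$, every signal does, since $\mathbf X\beta\in col(\mathbf X_{\mathcal J})$ then forces $\mathcal I\subseteq\mathcal J$.

### B. The error floor

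**Definition 2:** The *error floor* is $PE_\infty=\lim_{\sigma^2\to0}PE$.

Label the spurious columns $1,\dots,m$ and put $\mathbf a_i=(\mathbf I_n-\mathbf P_{\mathcal I})\mathbf X_i$. For nonempty $\mathcal S\subseteq[m]$, let $\Pi_{\mathcal S}$ be the orthogonal projection onto the span of $\{\mathbf a_i:i\in\mathcal S\}$. Let $t_j=h(k^*+j)-h(k^*)$, with $t_j=\infty$ when $k^*+j>K$.

**Theorem 1.** *For a regular pair in either model,*
$$PE_\infty=\mathbb P\big(\exists\,\mathcal S:\ \|\Pi_{\mathcal S}\mathbf g\|^2>t_{|\mathcal S|}\big). \tag{3}$$

*Proof.* Since $\mathbf P_{\mathcal I\cup\mathcal S}=\mathbf P_{\mathcal I}+\Pi_{\mathcal S}$, every admissible superset satisfies
$$L(\mathcal I)-L(\mathcal I\cup\mathcal S)=\sigma^2\big(\|\Pi_{\mathcal S}\mathbf g\|^2-t_{|\mathcal S|}\big).$$
So the event in (3) causes an error. Outside that event, almost surely, every strict superset of $\mathcal I$ has a larger value of $L$. Fix such a $\mathbf g$ and an admissible $\mathcal J\ne\mathcal I$. We use the same two cases as [1].

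**Case 1: $\mathbf X\beta\notin col(\mathbf X_{\mathcal J})$.** As $\sigma\to0$, $L(\mathcal J)$ has a positive limit, while $L(\mathcal I)\to0$.

**Case 2: $\mathbf X\beta\in col(\mathbf X_{\mathcal J})$.** The spark condition gives $|\mathcal J|>k^*$. By regularity, $\mathcal I$ extends to a set $\mathcal J'$ whose columns form a basis of $col(\mathbf X_{\mathcal J})$. In particular $|\mathcal J'|\le|\mathcal J|$. If $\mathcal J'=\mathcal I$, then $L(\mathcal J)>L(\mathcal I)$ because $h$ is strictly increasing. Otherwise $L(\mathcal J)\ge L(\mathcal J')>L(\mathcal I)$.

Thus $\hat{\mathcal I}=\mathcal I$ for all small $\sigma$, and dominated convergence gives (3). ∎

*Remark 1.* At every SNR, and for every pair $(\mathbf X,\beta)$, the right side of (3) is the probability that some strict superset scores better than the true support. All our upper bounds are bounds on this probability. They therefore also control the overfitting term in large sample analyses such as [5].

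### C. Homogeneous polynomials

Let $\mathbf u$ be uniform on the unit sphere of $\mathbb C^n$. Let $\mathcal H_N$ be the space of homogeneous holomorphic polynomials of degree $N$, with inner product $\mathbb E[f_1(\mathbf u)\overline{f_2(\mathbf u)}]$. Its dimension is $D_N=\binom{N+n-1}{n-1}$. The following fact is standard.

**Lemma 1.** *If $f_1,\dots,f_r\in\mathcal H_N$ are orthonormal, then $\sum_l|f_l(\mathbf z)|^2\le D_N\|\mathbf z\|^{2N}$ for all $\mathbf z\in\mathbb C^n$.*

*Proof.* Extend the family to an orthonormal basis. The full sum does not depend on the basis, so it is invariant under unitary maps of $\mathbb C^n$. It is therefore constant on the sphere, where its mean is $D_N$. Homogeneity gives the claim. ∎

## III. Worst-case error floor in the complex model

### A. A comparison inequality for all subsets

**Theorem 2.** *Let $\mathbf a_1,\dots,\mathbf a_m\in\mathbb C^n$ be arbitrary and let $\mathbf g$ be a standard complex vector. Assign any threshold $t_{\mathcal S}\in(0,\infty]$ to each nonempty $\mathcal S\subseteq[m]$. Then*
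$$\mathbb P\big(\exists\,\mathcal S:\|\Pi_{\mathcal S}\mathbf g\|^2>t_{\mathcal S}\big)\le\mathbb P\Big(\exists\,\mathcal S:\sum_{i\in\mathcal S}Z_i>t_{\mathcal S}\Big). \tag{4}$$

In words, the chance that some group of columns explains too much noise is largest when the columns are orthonormal.

*Proof.* We construct a space of polynomials whose dimension does not depend on the vectors $\mathbf a_i$, and whose members are small wherever a threshold is exceeded. The smallness comes from the next lemma.

**Lemma 2.** *Let $f\in\mathcal H_N$ have unit norm, let $\Pi$ be an orthogonal projection, and let $\mathbf z$ be a unit vector with $c=\|\Pi\mathbf z\|^2>\tau>0$. Suppose that*
$$\phi(\zeta)=f\big(\zeta\,\Pi\mathbf z+(\mathbf I_n-\Pi)\mathbf z\big)$$
*has degree at most $N\tau$. Then $|f(\mathbf z)|^2\le D_N\rho^N$, where $\rho<1$ depends only on $c$ and $\tau$.*

*Proof of Lemma 2.* Lemma 1 gives $|\phi(\zeta)|^2\le D_N(c|\zeta|^2+1-c)^N$. Fix $0<s<1$. The function $\phi(\zeta)/\zeta^{\lfloor N\tau\rfloor}$ is holomorphic on $|\zeta|\ge\sqrt s$, including at infinity. By the maximum principle,
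$$|f(\mathbf z)|^2=|\phi(1)|^2\le D_N\big[s^{-\tau}(cs+1-c)\big]^N.$$
At $s=1$ the bracket equals one and has derivative $c-\tau>0$. It is therefore below one for some $s<1$. ∎

**Case 1: the $\mathbf a_i$ are linearly independent.** Extend them to a basis $\mathbf a_1,\dots,\mathbf a_n$ and write $\mathbf z=\sum_ib_i(\mathbf z)\mathbf a_i$. Fix numbers $\tau_{\mathcal S}\in(0,\infty]$ and set
$$\Lambda_N=\Big\{\alpha\in\mathbb Z_{\ge0}^n:\ \sum_{i=1}^n\alpha_i=N,\ \ \sum_{i\in\mathcal S}\alpha_i\le N\tau_{\mathcal S}\ \ \forall\mathcal S\Big\}.$$
The monomials $\prod_ib_i^{\alpha_i}$ with $\alpha\in\Lambda_N$ are linearly independent elements of $\mathcal H_N$. Choose an orthonormal basis $\{f_l\}$ of their span and put $\Psi_N=D_N^{-1}\sum_l|f_l|^2$. Then $0\le\Psi_N\le1$ on the sphere by Lemma 1, and
$$\mathbb E\,\Psi_N(\mathbf u)=|\Lambda_N|/D_N.$$

Suppose that a unit vector $\mathbf z$ has $\|\Pi_{\mathcal S}\mathbf z\|^2>\tau_{\mathcal S}$ for some $\mathcal S$. For $i\notin\mathcal S$ we have $b_i(\Pi_{\mathcal S}\mathbf z)=0$. Hence, along the line $\zeta\Pi_{\mathcal S}\mathbf z+(\mathbf I_n-\Pi_{\mathcal S})\mathbf z$, each chosen monomial has degree at most $\sum_{i\in\mathcal S}\alpha_i\le N\tau_{\mathcal S}$. The same holds for every $f_l$.

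Lemma 2 now gives $\Psi_N(\mathbf z)\le D_N\rho^N$. This tends to zero, since $D_N$ grows polynomially in $N$. By dominated convergence,
$$\limsup_{N\to\infty}\frac{|\Lambda_N|}{D_N}\le\mathbb P\big(\|\Pi_{\mathcal S}\mathbf u\|^2\le\tau_{\mathcal S}\ \forall\mathcal S\big).$$

Next let $\alpha$ be uniform among all $D_N$ exponent vectors of degree $N$. Then $\alpha/N$ converges in distribution to the uniform law on the simplex, which is the law of $(|u_1|^2,\dots,|u_n|^2)$. The portmanteau theorem for open sets bounds $\liminf|\Lambda_N|/D_N$ from below, and we obtain
$$\mathbb P\Big(\sum_{i\in\mathcal S}|u_i|^2<\tau_{\mathcal S}\ \forall\mathcal S\Big)\le\mathbb P\big(\|\Pi_{\mathcal S}\mathbf u\|^2\le\tau_{\mathcal S}\ \forall\mathcal S\big). \tag{5}$$

Write $\mathbf g=\|\mathbf g\|\mathbf u$ with independent factors. Apply (5) with $\tau_{\mathcal S}=t_{\mathcal S}/\|\mathbf g\|^2$ and average over $\|\mathbf g\|$. Since sums of the $Z_i$ have no atoms, taking complements proves (4).

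**Case 2: the $\mathbf a_i$ are arbitrary.** For $\epsilon>0$, the vectors $\mathbf a_i^\epsilon=(\mathbf a_i,\epsilon\mathbf e_i)\in\mathbb C^{n+m}$ are independent. Denote the corresponding projections by $\Pi^\epsilon_{\mathcal S}$, and extend $\mathbf g$ to a standard vector $\tilde{\mathbf g}\in\mathbb C^{n+m}$.

For fixed $\tilde{\mathbf g}$, write $\Pi_{\mathcal S}\mathbf g=\sum_{i\in\mathcal S}c_i\mathbf a_i$ and put $\mathbf v^\epsilon=\sum_{i\in\mathcal S}c_i\mathbf a_i^\epsilon$. Then, as $\epsilon\to0$,
$$\|\Pi^\epsilon_{\mathcal S}\tilde{\mathbf g}\|^2\ge2\,\mathrm{Re}\langle\tilde{\mathbf g},\mathbf v^\epsilon\rangle-\|\mathbf v^\epsilon\|^2\longrightarrow\|\Pi_{\mathcal S}\mathbf g\|^2.$$
So a threshold exceeded by the original vectors is also exceeded by the perturbed ones for all small $\epsilon$. Fatou's lemma and Case 1 give (4). ∎

*Remark 2.* Take $m=n$ and keep only the sets $[n]\setminus\{i\}$ in (5). For independent unit vectors $\mathbf v_i$ and positive $\epsilon_i$ with sum below one, this gives
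$$\mathbb P\big(|\langle\mathbf u,\mathbf v_i\rangle|^2\ge\epsilon_i\ \forall i\big)\ge\Big(1-\sum_i\epsilon_i\Big)^{n-1}.$$
This is a quantitative form of the complex plank theorem [12], which asserts that the event is nonempty.

### B. The highest floor

**Theorem 3.** *Every regular pair in the complex model satisfies*
$$PE_\infty\le\mathbb P(\exists\, j:\ T_j>t_j), \tag{6}$$
*with equality when $\mathbf X$ has orthonormal columns. For $l_0$-penalty this reads*
$$PE_\infty\le1-\big(1-e^{-\Gamma_0/2}\big)^m. \tag{7}$$
*Both upper bounds also hold in the real model.*

*Proof.* Theorems 1 and 2 give (6). For orthonormal columns, the variables $\|\Pi_{\mathcal S}\mathbf g\|^2$ have the joint law of the sums $\sum_{i\in\mathcal S}Z_i$, so equality holds. For $l_0$-penalty, the event in (6) is $\{\max_iZ_i>\Gamma_0\}$, which gives (7).

In the real model, let $\mathbf g'$ be an independent copy of $\mathbf g$. The real matrix $\Pi_{\mathcal S}$ is also the projection onto the complex span, and
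$$\|\Pi_{\mathcal S}\mathbf g\|^2\le\|\Pi_{\mathcal S}\mathbf g\|^2+\|\Pi_{\mathcal S}\mathbf g'\|^2=\|\Pi_{\mathcal S}(\mathbf g+\mathrm i\mathbf g')\|^2.$$
Apply Theorem 2 to $\mathbf g+\mathrm i\mathbf g'$. ∎

*Remark 3.* The choice $\Gamma_0=2\log(p/\epsilon)$ guarantees $PE_\infty\le\epsilon$ for every regular pair in both models. Thus (7) already removes the $\log\log p$ term from (2). For RIC, however, it gives only a constant near $1-1/e$.

## IV. Worst-case error floor in the real model

The floor of real $l_0$-penalty with an orthonormal design is
$$1-\big(1-2Q(\sqrt{\Gamma_0})\big)^m. \tag{8}$$
When (7) is small, (8) is smaller by a factor of order $\sqrt{\Gamma_0}$. This section recovers that factor for arbitrary designs.

### A. A finite-size bound

**Theorem 4.** *Let $\Gamma_0\ge2$, $\lambda=me^{-\Gamma_0/2}$ and $\ell=\log(\Gamma_0+\Gamma_0\lambda^{-2})$. For every regular pair in the real model, $l_0$-penalty satisfies*
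$$PE_\infty\le2mQ(\sqrt{\Gamma_0})+\frac{131\,\lambda^2\ell^3\,e^{7\sqrt{\lambda\ell}}}{\sqrt{\Gamma_0}}. \tag{9}$$

*Proof.* Complex noise can exceed a threshold at many different phases, whereas real noise has only one. The following lemma makes this precise for an arbitrary Gaussian maximum.

**Lemma 3.** *Let $\mathcal V=-\mathcal V$ be a nonempty set of unit vectors in $\mathbb R^n$, and let $M(\mathbf z)=\sup_{\mathbf v\in\mathcal V}\langle\mathbf z,\mathbf v\rangle$. For independent standard real vectors $\mathbf g,\mathbf g'$, put*
$$\mathbf g_\theta=\mathbf g\cos\theta+\mathbf g'\sin\theta,\qquad M^*=\sup_\theta M(\mathbf g_\theta).$$
*Then for $r>0$ and $0<\delta\le1/2$,*
$$\mathbb P(M(\mathbf g)>r)\le13\,\mathbb P(M^*>r+\delta)+11\,\delta e^{2r\delta}\,\mathbb P(M^*>r+2\delta). \tag{10}$$

*Proof of Lemma 3.* By passing to increasing finite symmetric subsets with dense union, we may assume that $\mathcal V$ is finite. The maximizer $\mathbf v=\mathbf v(\mathbf g)$ in $M(\mathbf g)$ is then almost surely unique. Since $M(\mathbf g_\theta)$ has period $\pi$, Steps 1 and 2 need only consider $\theta\in[-\pi/2,\pi/2]$.

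*Step 1: directions near $\mathbf v$ rarely exceed $r$ at other phases.* Let $\mathcal A=\{M(\mathbf g)>r\}$ and $\mathcal B=\{M^*>r+\delta\}$. Let $\mathcal D_\pm$ be the event that some $\theta$ and $\mathbf v'\in\mathcal V$ satisfy
$$\pm\sin\theta\ge2\delta,\qquad\langle\mathbf v,\mathbf v'\rangle\ge\tfrac12,\qquad\langle\mathbf g_\theta,\mathbf v'\rangle>r.$$
Replacing $\mathbf g'$ by $\mathbf g'\pm\mathbf v$ raises the last inner product by at least $\delta$. So on $\mathcal D_\pm$ we have $(\mathbf g,\mathbf g'\pm\mathbf v)\in\mathcal B$. Conditioning on $\mathbf g$, shifting the Gaussian measure and using the Cauchy–Schwarz inequality gives
$$\mathbb P(\mathcal A\cap\mathcal D_\pm)\le\mathbb E\big[\mathbf 1_{\mathcal A}\mathbf 1_{\mathcal B}\,e^{\pm\langle\mathbf g',\mathbf v\rangle-1/2}\big]\le\sqrt{e\,\mathbb P(\mathcal A)\mathbb P(\mathcal B)}.$$
Put $\mathcal G=\mathcal A\setminus(\mathcal B\cup\mathcal D_+\cup\mathcal D_-)$. From $2\sqrt{eab}\le a/2+2eb$ and $2+4e<13$, we get
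$$\mathbb P(\mathcal A)\le2\,\mathbb P(\mathcal G)+13\,\mathbb P(\mathcal B). \tag{11}$$

*Step 2: a small shift isolates one phase.* Define $\Phi(\mathbf g,\mathbf g')=(\mathbf g+2\delta\mathbf v,\mathbf g')$. The vector $\mathbf v$ remains the unique maximizer after the shift. Hence $\Phi$ is injective, and it is a translation on each of finitely many pieces.

On $\mathcal G$ we have $M(\mathbf g)\le r+\delta$. The shift therefore multiplies the Gaussian density by $e^{-2\delta M(\mathbf g)-2\delta^2}\ge e^{-2r\delta-1}$, and so
$$\mathbb P(\mathcal G)\le e^{2r\delta+1}\,\mathbb P(\Phi(\mathcal G)). \tag{12}$$

For an angle $\psi$, define the event
$$\mathcal F_\psi=\big\{M(\mathbf g_\psi)>r+2\delta,\ \text{ and }M(\mathbf g_\theta)\le r+2\delta\text{ whenever }|\sin(\theta-\psi)|\ge2\delta\big\}.$$
We claim that $\Phi(\mathcal G)\subseteq\mathcal F_0$. At phase zero the new maximum is $M(\mathbf g)+2\delta>r+2\delta$. At a phase with $|\sin\theta|\ge2\delta$, the new inner product with $\mathbf v'$ is
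$$\langle\mathbf g_\theta,\mathbf v'\rangle+2\delta\cos\theta\,\langle\mathbf v,\mathbf v'\rangle.$$
If $\langle\mathbf v,\mathbf v'\rangle\ge1/2$, this is at most $r+2\delta$, because $\mathcal D_\pm$ do not occur. Otherwise it is at most $(r+\delta)+\delta$, because $\mathcal B$ does not occur. This proves the claim.

*Step 3: rotation.* Let $q=\lfloor1/\delta\rfloor$, so that $q\ge2$ and $q\ge1/(2\delta)$. Since $\sin(\pi/q)\ge2/q\ge2\delta$, the events $\mathcal F_{l\pi/q}$ with $0\le l<q$ are disjoint. They have equal probability by rotation invariance, and each implies $M^*>r+2\delta$. Hence
$$\mathbb P(\mathcal F_0)\le2\delta\,\mathbb P(M^*>r+2\delta).$$
Combining this with (11), (12) and $4e<11$ proves (10). ∎

We also need a tail bound for $T_j$.

**Lemma 4.** *For $0<\eta\le1/2$, $x\ge0$ and $j\in[m]$,*
$$\mathbb P(T_j>j\Gamma_0+2x)\le c_je^{-(1-\eta)x},\qquad c_j=\eta^{-j}(\lambda^j/j!)^{1-\eta}.$$
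*Moreover, $\sum_{j\ge2}c_j\le4\lambda^{2-2\eta}\eta^{-2}e^{2e\lambda/\eta}$.*

*Proof of Lemma 4.* By Rényi's representation [15], $T_j/2$ has the law of $\sum_{l=1}^m\min(1,j/l)E_l$, where the $E_l$ are independent unit exponentials. Put $s=1-\eta$. Using $1-sy\ge(1-y)^s$ for $0\le y<1$,
$$\mathbb Ee^{sT_j/2}=\eta^{-j}\prod_{l=j+1}^m(1-sj/l)^{-1}\le\eta^{-j}\binom mj^s.$$
Markov's inequality and $\binom mj\le m^j/j!$ give the first claim.

For the second claim, let $\kappa=\lambda\eta^{-1/s}$, so that $c_j=(\kappa^j/j!)^s$. The inequality $\log(1/\eta)\le s/\eta$ gives $\kappa\le e\lambda/\eta$. For $j\ge2$ we have $\kappa^j/j!\le\kappa^2\,2^{-(j-2)}e^{2\kappa}$. Since $s\ge1/2$, summing the geometric series gives $\sum_{j\ge2}c_j\le4\kappa^{2s}e^{2\kappa}$, which implies the claim. ∎

We now prove (9). Sets of size one contribute at most $2mQ(\sqrt{\Gamma_0})$ to (3).

Fix $j\ge2$, and let $\mathcal V$ consist of the unit vectors in the ranges of the $\Pi_{\mathcal S}$ with $|\mathcal S|=j$. If there are none, these sets contribute nothing. Otherwise
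$$M(\mathbf g)=\max_{|\mathcal S|=j}\|\Pi_{\mathcal S}\mathbf g\|,\qquad M^*\le\max_{|\mathcal S|=j}\|\Pi_{\mathcal S}(\mathbf g+\mathrm i\mathbf g')\|.$$
Take $r=\sqrt{j\Gamma_0}$. Theorem 2 and Lemma 4 give
$$\mathbb P(M^*>r+a)\le c_je^{-(1-\eta)ra}\qquad(a\ge0).$$
Apply Lemma 3 with $\delta=(\log\sqrt{\Gamma_0})/r$, which is at most $1/e$. The result is
$$\mathbb P\Big(\max_{|\mathcal S|=j}\|\Pi_{\mathcal S}\mathbf g\|^2>j\Gamma_0\Big)\le c_j\,\Gamma_0^{\eta-1/2}\,(13+5.5\log\Gamma_0).$$
By Lemma 4, the total contribution of all $j\ge2$ is at most
$$\frac{4\lambda^2}{\sqrt{\Gamma_0}}\,(13+5.5\log\Gamma_0)\,\eta^{-2}\,(\Gamma_0/\lambda^2)^\eta\,e^{2e\lambda/\eta}. \tag{13}$$

Put $\omega=\sqrt{\lambda\ell}$ and $\eta=(1+\omega)/\ell$. Suppose first that $\eta\le1/2$. Then $\ell\ge2$, and
$$13+5.5\log\Gamma_0\le12\ell,\qquad\eta^{-2}\le\ell^2,\qquad(\Gamma_0/\lambda^2)^\eta\le e^{1+\omega},\qquad\lambda/\eta\le\omega.$$
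Since $48e<131$ and $1+2e<7$, (13) is at most the second term of (9).

If instead $\eta>1/2$, then $e^\omega>e^{\ell/2-1}\ge\sqrt{\Gamma_0}/(e\lambda)$. The second term of (9) is then at least $131\lambda(\log2)^3/e>\lambda$, while (7) gives $PE_\infty\le\lambda$. ∎

### B. On the choice of $\Gamma_0$

Let $W(m,\Gamma_0)$ be the supremum of the floor of $l_0$-penalty over all real regular pairs with $m$ spurious columns.

**Theorem 5.** *The following statements hold as $m\to\infty$.*

1. *If $\Gamma_0\ge2\log m+7\log\log\log m$, then $W=(1+o(1))\,2mQ(\sqrt{\Gamma_0})$. Orthonormal designs are asymptotically the worst.*
2. *If $\Gamma_0=2\log m+O(1)$, then $W=(\log m)^{-1/2+o(1)}$. This covers RIC whenever $k^*\le p/2$.*
3. *If $\Gamma_0\ge2\log m-2\log\log\log m+11$, then $W\to0$.*
4. *$W\to0$ only if $\Gamma_0-2\log m+\log\log m\to\infty$.*

*Proof.* The quantity $W$ lies between (8) and the right side of (9). As $\Gamma_0\to\infty$,
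$$2mQ(\sqrt{\Gamma_0})=(1+o(1))\,\lambda\sqrt{2/(\pi\Gamma_0)}.$$
When this tends to zero, it is also asymptotic to (8).

In statement 1, $\lambda\le(\log\log m)^{-7/2}$ and $\ell=O(\log\log m+\log(1/\lambda))$. Hence $\lambda\ell^3\to0$, and the second term of (9) is negligible compared with the first.

In statement 2, $\lambda$ is bounded away from zero and infinity, and $\ell=\log\log m+O(1)$. Therefore $\ell^3e^{7\sqrt{\lambda\ell}}=(\log m)^{o(1)}$.

For statement 3, (3) is nonincreasing in $\Gamma_0$, so we may assume equality. Then $\lambda=e^{-11/2}\log\log m$ and $\ell=(1+o(1))\log\log m$. Since $7e^{-11/4}<0.45$, the right side of (9) is $O((\log m)^{-0.05})$.

For statement 4, (8) tends to zero only if $mQ(\sqrt{\Gamma_0})\to0$. This is equivalent to the stated condition. ∎

*Remark 4.* The constants in (9) make it useful only asymptotically, and (7) is the bound to use at moderate sizes. As an illustration, take real RIC with $p=1000$ and $k^*=0$. The lower bound of [1] is about $2\times10^{-4}$, and the union bound exceeds one. Formulas (8) and (7) place the worst floor between $0.18$ and $0.64$.

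## V. Tightness and examples

### A. Random underdetermined matrices

Orthonormal designs require $n\ge p$. The next result shows that random matrices, as used in the simulations of [1], reach the same floor with far fewer rows. Put $\nu=1$ in the real model and $\nu=2$ in the complex model, and let $q_0=\mathbb P(\chi^2_\nu>\Gamma_0)$.

**Theorem 6.** *Let the columns of $\mathbf X$ be independent and uniform on the unit sphere. Let $\beta$ be deterministic and $n\ge2k^*$. If $\Gamma_0\to\infty$ and $\Gamma_0^2/n\to0$, then $l_0$-penalty satisfies*
$$\mathbb E_{\mathbf X}\,PE_\infty\ge(1-o(1))\,\big[1-(1-q_0)^m\big].$$

*Proof.* Almost surely, every set of at most $n$ columns is independent. Also almost surely, $\mathbf X\beta\notin col(\mathbf X_{\mathcal J})$ whenever $|\mathcal J|<n$ and $\mathcal I\not\subseteq\mathcal J$. So the pair is regular.

Let $d=n-k^*\ge n/2$ and $R=\|(\mathbf I_n-\mathbf P_{\mathcal I})\mathbf g\|^2\sim\chi^2_{\nu d}$. Given $\mathbf X_{\mathcal I}$ and $\mathbf g$, the variables $\|\Pi_{\{i\}}\mathbf g\|^2$ are independent. Each is $R$ times a $\mathrm{Beta}(\nu/2,\nu(d-1)/2)$ variable, with density
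$$\frac{R^{-\nu/2}\,x^{\nu/2-1}\,(1-x/R)^{\nu(d-1)/2-1}}{B(\nu/2,\nu(d-1)/2)},\qquad0<x<R.$$

By Chebyshev's inequality, with probability tending to one,
$$|R/(\nu d)-1|\le(\Gamma_0\sqrt d)^{-1/2}=o(1/\Gamma_0).$$
On this event, the density above is $1+o(1)$ times the $\chi^2_\nu$ density, uniformly on $[\Gamma_0,2\Gamma_0]$. So each variable exceeds $\Gamma_0$ with conditional probability at least $(1-o(1))q_0$. The claim follows from (3) and the concavity of $x\mapsto1-(1-x)^m$. ∎

For $\Gamma_0$ of order $\log p$, the complex bound (7) and statements 1 and 2 of Theorem 5 are thus asymptotically attained as soon as $n\ge2k^*$ and $n/\log^2p\to\infty$.

### B. The general comparison fails for real data

Theorem 2 becomes false if $\mathbf g$ is real and the $Z_i$ are replaced by $\chi^2_1$ variables. In $\mathbb R^3$, take
$$\mathbf a_i=\big(\epsilon\cos(2\pi i/3),\ \epsilon\sin(2\pi i/3),\ 1\big),\qquad i=1,2,3,$$
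and let $Y=\max_{|\mathcal S|=2}\|\Pi_{\mathcal S}\mathbf g\|^2$.

As $\epsilon\to0$, the three spans converge to vertical planes meeting at $60^\circ$. The squared distance from $\mathbf g$ to the nearest plane is then $Z_1\sin^2\theta$ in law, where $\theta$ is independent of $Z_1$ and uniform on $[0,\pi/6]$. Hence
$$\mathbb EY\to2+\frac{3\sqrt3}{2\pi}\approx2.827.$$

For orthonormal vectors, $Y$ is the sum of the two largest of three independent $\chi^2_1$ variables. This equals the sum of the three pairwise maxima minus the overall maximum. Gaussian integration by parts shows that the maximum of two such variables has mean $1+2/\pi$, and the maximum of three has mean $1+2\sqrt3/\pi$. Thus
$$\mathbb EY=2+\frac{6-2\sqrt3}{\pi}\approx2.807.$$
So for small $\epsilon$ and some threshold $t$, the nearly collinear design has the larger value of $\mathbb P(Y>t)$. The example does not use a linear penalty.

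### C. Exceptional signals must be excluded

The spark condition alone does not imply our bounds. Split $\mathbb R^{2k^*}$ orthogonally as $\mathbb R\mathbf e\oplus U_1\oplus U_2$, with $\dim U_1=k^*-1$ and $\dim U_2=k^*$. Let $\mathbf X_{\mathcal I}$ and $\mathbf X_{\mathcal J}$ be orthonormal bases of $\mathbb R\mathbf e\oplus U_1$ and $\mathbb R\mathbf e\oplus U_2$ in which $\mathbf e$ has no zero coordinate.

Put $\mathbf X=[\mathbf X_{\mathcal I},\mathbf X_{\mathcal J}]$, and choose $\beta$ supported on $\mathcal I$ with $\mathbf X\beta=\mathbf e$. The kernel of $\mathbf X$ is spanned by one vector of full support, so $spark(\mathbf X)=2k^*+1$. However, for $l_0$-penalty,
$$L(\mathcal I)-L(\mathcal J)\sim\sigma^2\big(\chi^2_{k^*}-\chi^2_{k^*-1}-\Gamma_0\big),$$
with independent chi-square variables. For any $\Gamma_0=O(\log p)$, this gives $PE\ge1/2-o(1)$ at every SNR as $k^*\to\infty$.

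## VI. Conclusion

For almost every sparse signal, correlation among the columns cannot raise the high SNR error floor of complex subset selection above its orthonormal value. For real $l_0$-penalty, the same holds to first order slightly above $2\log p$, and up to a factor $(\log p)^{o(1)}$ at $2\log p$. In particular, RIC needs no correction to avoid overfitting. We conjecture that (8) is the exact worst floor of real $l_0$-penalty, which would close the gap between statements 3 and 4 of Theorem 5. Section V-B shows that a proof cannot come from a comparison valid for all thresholds.
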